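# A UNIVERSAL MONITORED MOMENTUM FRAMEWORK WITH CONVEX RATES FOR NON-SMOOTH NON-CONVEX TAME OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Monitored accelerated methods converge on non-convex problems, but the rates proved for them are those of their unaccelerated reference step, and the analysis excludes non-smooth losses. We introduce a deterministic Universal Monitored Momentum (UMM) method. On objectives definable in an o-minimal structure, it attains the complexity exponents of convex optimization at every degree of smoothness $\nu\in[0,1]$. For a Lipschitz objective, it finds an $(r,\epsilon)$-Goldstein stationary point in $\epsilon^{-2}(r\epsilon)^{-o(1)}$ evaluations, in place of $r^{-1}\epsilon^{-3}$. For a smooth function plus a possibly non-convex regularizer, a residual $\epsilon$ costs $\epsilon^{-1-o(1)}$ evaluations, in place of $\epsilon^{-2}$. For semialgebraic or subanalytic problems with a bounded level set, including regularized ReLU networks, the whole sequence converges. Under a Kurdyka–Łojasiewicz exponent $\theta$, an objective gap $s$ then costs $s^{-\beta-o(1)}$ evaluations, where $\beta=2((1+\nu)\theta-\nu)_+/(1+3\nu)$ is the optimal convex exponent. The constants depend on the definable family, and hence on the dimension.

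Keywords. Non-convex composite optimization, non-smooth optimization, monitored acceleration, adaptive restart, o-minimal structure, Kurdyka–Łojasiewicz property.

2020 Mathematics Subject Classification: 90C26, 90C60, 65K05, 03C64.

## 1. INTRODUCTION

A standard model in learning and estimation is

$$\min_{x\in\mathbb R^N}F(x):=g(x)+h(x),\tag{1.1}$$

where $\nabla g$ is $L_g$-Lipschitz and $h$ has a computable proximal mapping. The proximal-gradient (PG) method iterates

$$x_{k+1}\in\operatorname{prox}_{\gamma h}(x_k-\gamma\nabla g(x_k)),\qquad 0<\gamma<1/L_g.$$

For convex problems, momentum improves its rate from $O(1/k)$ to $O(1/k^2)$ [3].

Without convexity, momentum is usually supervised by a monitor. Li and Lin [24] accept an extrapolated candidate only if it is no worse than the PG point $v_{k+1}$. The HA-AIPG method of Eiamniran, Cholamjiak, and Yao [12] accepts a relaxation $w$ between a spectral trial and $v_{k+1}$ when

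$$F(w)\le F(v_{k+1}),\qquad F(w)\le F(x_k)-c\|w-x_k\|^2,\tag{1.2}$$

and restarts otherwise. For a Kurdyka–Łojasiewicz (KL) exponent $\theta\in(1/2,1)$, both papers obtain

$$F(x_k)-F_*=O\big(k^{-1/(2\theta-1)}\big).\tag{1.3}$$

This is also the rate of PG itself [2, 15].

Three questions are thus left open in [12]. The first is whether relaxation, monitoring, and restart can provably improve (1.3). The second is whether anything can be proved for the ReLU network in their experiments, which violates their smoothness assumption. The third is whether knowledge of the Lipschitz constant can be avoided.

A different monitor is needed for the first question. If $g$ is convex and $h=0$, then (1.2) implies $\|w-x_k\|\le\|\nabla g(x_k)\|/c$, so an accepted step is no longer than a gradient step of fixed size.

We treat the three questions together for tame objectives, that is, objectives definable in an o-minimal structure. Tameness is the usual reason why the KL inequality holds, but it gives more than that inequality. Away from a small set of objective values, it provides a descent direction that varies in a Lipschitz manner, even across kinks (Lemma 4.1). Momentum accumulates along this direction, although the algorithm never computes it.

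The table shows the two extreme cases of our results. Here $\Delta$ is the initial gap, and constants and subpolynomial factors are omitted.

| Problem | Target | General non-convex bound | UMM on tame problems |
|---|---|---|---|
| (1.1), $h$ possibly non-convex | residual $\epsilon$ | $L_g\Delta/\epsilon^2$ | $\sqrt{L_g\Delta}/\epsilon$ |
| (1.1), KL exponent $\theta>1/2$ | gap $s$ | $s^{-(2\theta-1)}$ | $s^{-(2\theta-1)/2}$ |
| $L$-Lipschitz | $(r,\epsilon)$-stationarity | $L^2\Delta/(r\epsilon^3)$, randomized [9, 33] | $L^2/\epsilon^2$, deterministic |
| Lipschitz, KL exponent $\theta$ | gap $s$ | none known to us | $s^{-2\theta}$ |

Theorems 4.5 and 4.7 also cover every intermediate Hölder exponent. The method does not use $\Delta$ or $\theta$. When no proximal mapping is involved, it uses neither the degree nor the constant of smoothness.

The gap is measured from the value at the limiting stationary point, which need not be a global minimum. The constants are not estimated and may be very large.

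## 2. PRELIMINARIES AND RELATED WORK

**2.1. Notation and preliminaries.** We write $B(a,R)$ for a closed Euclidean ball and $t_+=\max\{t,0\}$.

An o-minimal structure is a collection of subsets of the spaces $\mathbb R^n$ that contains the semialgebraic sets, is closed under Boolean operations, products, and projections, and whose subsets of $\mathbb R$ are finite unions of points and intervals. Its members are called *definable*. A map, or a family of maps with finitely many real parameters, is definable if its graph is.

The structure is *polynomially bounded* if every definable function of one variable grows at most polynomially. The semialgebraic sets and the globally subanalytic sets are examples. We use three standard facts [11].

- **(F1)** A definable family of nonempty sets has a definable selection.
- **(F2)** Consider finitely many definable families of functions on a definable family of subsets of $\mathbb R$. Each domain splits into a uniformly bounded number of points and open intervals such that, on each interval, the functions are $C^1$ and they and their derivatives have constant signs. In particular, the null sets in a definable family of subsets of $\mathbb R$ have uniformly bounded cardinality.
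- **(F3)** In a polynomially bounded structure, a positive definable function of $s>0$ is at least some power of $s$ for small $s$. A bounded definable curve satisfies $\|x'(s)\|=O(s^{-\theta_0})$ as $s\downarrow0$, for some $\theta_0\in(0,1)$.

The method is analyzed for the following model. Problem (1.1) is reduced to it in Section 5.1.

**Assumption 2.1.** The set $U\subset\mathbb R^N$ is open and convex, $f:U\to\mathbb R$ is locally Lipschitz, and $D(x)\subset\mathbb R^N$ is nonempty for $x\in U$. The triple $(U,f,D)$ belongs to a fixed definable family, and the following conditions hold.

(1) For every $C^1$ curve $x(t)$ in $U$ and almost every $t$,
$$(f\circ x)'(t)=\langle u,x'(t)\rangle\quad\text{for all }u\in D(x(t)).\tag{2.1}$$

(2) For some $L>0$ and $\nu\in[0,1]$,
$$f(x')\le f(x)+\langle u,x'-x\rangle+L\|x'-x\|^{1+\nu},\qquad x,x'\in U,\ u\in D(x).\tag{2.2}$$

If $\nu>0$, then (2.2) implies (2.1) wherever $f\circ x$ is differentiable, by taking increments of both signs. Functions with a $\nu$-Hölder gradient satisfy (2.2). So do their finite minima, with $D$ the set of active gradients.

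For a definable Lipschitz function, (2.2) holds with $\nu=0$ whenever $D$ is bounded. Condition (2.1) holds for its Clarke subdifferential [8] and for the conservative fields that contain the outputs of backpropagation [4].

**Definition 2.2** (cf. [16, 33]). A point $x$ is *$(r,\epsilon)$-stationary* if the convex hull of $\bigcup_{y\in B(x,r)}D(y)$ contains a vector of norm at most $\epsilon$.

We also need the finiteness principle of Fefferman and Shvartsman.

**Theorem 2.3** ([13, Theorem 1.1]). *There is a constant $\gamma_N$ with the following property. Let a nonempty compact convex subset of $\mathbb R^N$ be assigned to each point of a metric space. If the restriction of this assignment to every set of at most $2^N$ points has a $(1/\gamma_N)$-Lipschitz selection, then the whole assignment has a $1$-Lipschitz selection.*

**2.2. Acceleration without convexity.** For general smooth functions in high dimension, the bound $L_g\Delta/\epsilon^2$ is optimal [5]. Łojasiewicz-type inequalities alone do not permit acceleration either [26, 32].

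Known positive results use a Lipschitz Hessian [25], quasar-convexity [19], aiming conditions [17, 18], or $C^2$ smoothness with the Polyak–Łojasiewicz inequality [14]. For a fixed smooth definable function, bounded gradient iterates have best residual $o(1/k)$ [21]. That statement is asymptotic, whereas Theorem 4.5 is uniform over a family.

**2.3. Non-smooth non-convex objectives.** Randomized methods find an $(r,\epsilon)$-stationary point in $O(L^2\Delta r^{-1}\epsilon^{-3})$ evaluations, up to logarithms [7, 9, 33]. The cutting-plane method of [9] and the deterministic method of [22] also have bounds proportional to $1/r$. Deterministic bounds for general Lipschitz functions must depend on the dimension [20].

For tame functions, the subgradient method converges subsequentially [8], and its rates on semialgebraic functions are studied in [6]. Nearly linear local convergence is available under quadratic growth and additional regularity [10].

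**2.4. Origin of the ingredients.** Bisection along a momentum direction appears in [19], and bisection for non-smooth functions in [22]. Treating Hölder smoothness as smoothness with an additive error follows [28]. Accumulated proximal terms were used for convex problems in [1]. Momentum is compared with a changing direction in [7, 17], and the use of a definable curve of worst points is due to Kurdyka [23].

The main new step is to apply Kurdyka's argument to configurations of $2^N$ points and then invoke Theorem 2.3.

## 3. MAIN RESULTS: THE UMM FRAMEWORK

UMM runs epochs of monitored momentum on proximally regularized copies of $f$. When an epoch stalls, a stronger proximal term is added temporarily.

**3.1. Working functions and evaluations.** A *working function* has the form
$$\Psi=f+q,\qquad D_\Psi=D+\nabla q,$$
where $q$ is a quadratic with Hessian $\mu I$, $\mu\ge0$. These pairs again form a definable family. They satisfy (2.1), and they satisfy (2.2) with the extra term $\frac\mu2\|x'-x\|^2$.

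Given a target decrease $\sigma>0$, a length $\ell>0$, and an integer $T\ge1$, put
$$\rho=\frac\ell T,\qquad \tau=\frac\sigma T,\qquad \lambda=\frac{\rho^2}\sigma,\qquad H=1+\frac{L\rho^{1+\nu}+\mu\rho^2}{\sigma}.\tag{3.1}$$

An *evaluation* at $w$ returns a point $[w]$ with $\|[w]-w\|\le\eta$, the value $f([w])$, and one vector of $D([w])$. These data are stored with the point. Two modes are allowed:

- the *exact mode*, in which $\eta=0$;
- the *perturbed mode*, in which $\nu=1$ and $\eta=\rho/(1200HT^2)$.

The perturbed mode is needed only in Section 5.1. It is the only place where the algorithm uses $L$.

**3.2. The relaxation search.** Let $x$ be an evaluated point and let $m$ be a momentum vector with $\|m\|\le4\rho$. Put
$$w(0)=x,\qquad w(\alpha)=[x+\alpha m]\quad(0<\alpha\le1),\qquad d=\big(\Psi(x)-\Psi(w(1))\big)_+.$$
A point $y=w(\alpha)$, with its vector $u\in D_\Psi(y)$, is *admissible* if
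$$\Psi(y)\le\Psi(x)+\tau\tag{3.2}$$
and
$$\langle u,m\rangle\ge-d-\tau\quad\text{or}\quad\lambda\|u\|>3\rho.\tag{3.3}$$
Define
$$\psi(\alpha)=\Psi(w(\alpha))-\Psi(x)+\alpha(d+\tau),\qquad \chi(\alpha)=\min\{\tau,\psi(\alpha)_+\}.$$
Then $\chi(0)=0$ and $\chi(1)=\tau$.

The search first tests $\alpha=0$. Starting from $[0,1]$, it then tests the midpoint of the current interval and retains a half on which the increment of $\chi$ is largest. It stops at the first admissible point.

**3.3. The UMM algorithm.**

**Algorithm 1: Epoch$(\Psi,x,\sigma,\ell)$**

For $T=1,2,4,\dots$, define $\rho,\tau,\lambda$ by (3.1), set $x_0=x$ and $m_0=0$, and perform the following steps for $k=0,\dots,T-1$.

1. Apply the relaxation search to $(x_k,m_k)$. Let $z_{k+1}=w(1)$ be the trial point, $d_k$ the number $d$, and $(y_k,u_k)$ the admissible pair.
2. Compute the reference point $v_{k+1}=\big[y_k-\min\{\lambda,3\rho/\|u_k\|\}\,u_k\big]$.
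3. Let $x_{k+1}$ minimize $\Psi$ over $\{x_k,y_k,z_{k+1},v_{k+1}\}$, and set $m_{k+1}=m_k-\lambda u_k$.
4. If $\Psi(x_{k+1})\le\Psi(x)-\sigma$, the epoch *succeeds* and returns $x_{k+1}$.
5. If $\lambda\|u_k\|>3\rho$ or $\|m_{k+1}\|>4\rho$, *restart* with the next value of $T$.

If all $T$ steps end without success or restart, the epoch *stalls* and ends.

**Algorithm 2: Descend$(x,R,r,\epsilon)$, where $R\ge r$**

Set
$$n=\max\Big\{1,\Big\lceil\sqrt{\log_2(R/r)}\Big\rceil\Big\},\quad M=2^n,\quad \hat\epsilon=\frac{\epsilon}{4n+5},\quad R_j=\frac R{M^j},\quad \Delta_j=\hat\epsilon R_j.$$
Return Level$(0,f,x)$, where Level$(j,\Phi,a)$ is the following procedure.

1. Set $\Psi=\Phi+(\hat\epsilon/R_j)\|\cdot-a\|^2$ and $x=a$.
2. While $\Phi(x)>\Phi(a)-\Delta_j$, run Epoch$(\Psi,x,\Delta_{j+1}/128,R_j/9)$.
   - If it succeeds, replace $x$ by its output.
   - If it stalls and $j<n$, replace $x$ by Level$(j+1,\Psi,x)$.
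   - If it stalls and $j=n$, stop all active levels and output $x$ as *certified*.
3. Return $x$.

**Algorithm 3: UMM**

The procedure Stage$(x,r,\epsilon,R_{\max})$ starts with $R=r$ and repeats
$$x\leftarrow\text{Descend}(x,R,r,\epsilon),\qquad R\leftarrow\min\{2R,R_{\max}\},$$
until $x$ is certified. From an evaluated point $x^0$, the UMM sequence is
$$x^j=\text{Stage}(x^{j-1},r_j,\epsilon_j,1),\qquad \epsilon_j=2^{-j},\quad r_j=2^{-j^{3/2}}.$$

The active proximal terms add up to a single isotropic quadratic. Hence each evaluation is accompanied by $O(N)$ arithmetic operations, and only $O(n)$ vectors are stored.

## 4. THEORETICAL ANALYSIS

In Sections 4.1–4.3, Assumption 2.1 holds, and $C$ denotes constants that depend only on the definable family. We write
$$p=\frac2{1+3\nu},\qquad \omega(Q)=\exp\big(C\sqrt{\log Q}\,\log\log Q\big)\quad(Q\ge16).$$
Thus $\omega(Q)=Q^{o(1)}$. The constant in $\omega$ may increase from line to line.

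**4.1. Lipschitz descent fields.** Fix a working function $\Psi$, a ball $B(a,R)\subset U$, and $\delta,\bar\rho>0$. For $c\in\mathbb R$, let
$$S_c=\{(x,u):x\in B(a,R),\ u\in D_\Psi(x),\ |\Psi(x)-c|\le\delta\}.$$
The level $c$ is *regular* if there is a map $X:S_c\to\mathbb R^N$ such that
$$\langle u,X(x,u)\rangle\ge\delta,\qquad \|X(x,u)\|\le R,\qquad \|X(x,u)-X(x',u')\|\le\|x-x'\|+\bar\rho.\tag{4.1}$$

**Lemma 4.1.** *A set of non-regular levels with mutual distances at least $\delta$ has at most $C\log(2+R/\bar\rho)$ elements.*

*Proof.* Call a tuple $((x_i,u_i))_{i\le2^N}$ of elements of $S_c$ *obstructed* if there are no vectors $\xi_i$ with
$$\langle u_i,\xi_i\rangle\ge\delta,\qquad \|\xi_i\|\le R,\qquad \|\xi_i-\xi_j\|\le\frac{\|x_i-x_j\|+\bar\rho}{\gamma_N}\qquad\text{for all }i,j.\tag{4.2}$$
Let $E$ be the set of levels that have an obstructed tuple.

Suppose that $c\notin E$. Give distinct pairs in $S_c$ the distance $\|x-x'\|+\bar\rho$, which defines a metric. The sets $\{\xi:\|\xi\|\le R,\ \langle u,\xi\rangle\ge\delta\}$ are compact and convex. By (4.2), they are nonempty and satisfy the hypothesis of Theorem 2.3. Hence $c$ is regular, and it suffices to bound $E$.

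Obstruction is a definable condition in the tuple, the level, and all parameters. By (F1), choose an obstructed tuple $((x_i(c),u_i(c)))_i$ definably in $c\in E$ and in the parameters. Apply (F2) to the coordinates of $x_i(c)$ and $x_i(c)-x_j(c)$, and to $\Psi(x_i(c))-c$. This splits $E$ into at most $C$ points and open intervals.

Let $J$ be one of the intervals. On $J$, put $\xi_i=2\delta x_i'(c)$. By (2.1),
$$\langle u_i(c),\xi_i\rangle=2\delta\frac{d}{dc}\Psi(x_i(c))\quad\text{for almost every }c\in J.$$
At every $c\in J$, some inequality in (4.2) fails. We bound the measure of each failure set.

The first inequality fails, up to a null set, only where $\Psi(x_i(c))-c$ has derivative less than $-1/2$. This function is monotone with values in $[-\delta,\delta]$, so the measure is at most $4\delta$.

The coordinates of $x_i$ are monotone, so $\int_J\|x_i'\|\le2NR$. The second inequality therefore fails on a set of measure at most $4N\delta$.

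Each coordinate $b$ of $x_i-x_j$ is monotone and of constant sign, with $|b|\le2R$. Consequently,
$$\int_J\frac{\|x_i'-x_j'\|}{\|x_i-x_j\|+\bar\rho}\le\sum_b\int_J\frac{|b'|}{|b|+\bar\rho}\le N\log(1+2R/\bar\rho).$$
The third inequality thus fails on a set of measure at most $2\gamma_NN\delta\log(1+2R/\bar\rho)$.

Summing over $i$ and $j$ gives $|J|\le C\delta\log(2+R/\bar\rho)$, which proves the lemma. $\square$

**4.2. Search and momentum estimates.** In this subsection, the epoch starts at a point $x$ with $B(x,9\ell)\subset U$. Since $\eta\le\rho$ and $\|m_k\|\le4\rho$, every point evaluated in step $k$ is within $9\rho$ of $x_k$. Hence the epoch stays in $B(x,9\ell)$.

**Lemma 4.2.** *The relaxation search ends after at most $C+\log_2(HT)$ evaluations.*

*Proof.* Let $[\alpha_-,\alpha_+]$ be an interval reached without finding an admissible point. Put $t=\alpha_+-\alpha_-$ and $I=\chi(\alpha_+)-\chi(\alpha_-)$. By construction, $I\ge\tau t>0$.

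It follows that $\chi(\alpha_-)<\tau$, so $w(\alpha_-)$ satisfies (3.2). This point was rejected. Its vector $u$ therefore satisfies $\langle u,m\rangle+d+\tau<0$ and $\|u\|\le3\sigma/\rho$.

Let $e=w(\alpha_+)-w(\alpha_-)$, so that $\|e-tm\|\le2\eta$. By (2.2),
$$I\le\psi(\alpha_+)-\psi(\alpha_-)<\frac{6\eta\sigma}\rho+L\|e\|^{1+\nu}+\mu\|e\|^2.\tag{4.3}$$

In the perturbed mode, consider the dyadic length with $1/(100HT)<t\le1/(50HT)$. Then $\|e\|\le5\rho t$, and (4.3) gives
$$I<\frac{\tau}{200HT}+25H\sigma t^2\le\tau t.$$
This is impossible, so the search ends before reaching that length.

In the exact mode, (4.3) gives $I\le16H\sigma t$. By (2.1) and (F2), there is a set $Z\subset(0,1)$ with $|Z|\le C$ such that, on each component of $(0,1)\setminus Z$, the derivative $\psi'$ has constant sign and
$$\psi'(\alpha)=\langle u,m\rangle+d+\tau\quad\text{for all }u\in D_\Psi(w(\alpha)).$$

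A bisection at a rejected midpoint $\alpha$ decreases $I$ only if $\chi(\alpha_-)<\chi(\alpha)<\chi(\alpha_+)$, and then by a factor of at most two. In that case (3.2) holds at $\alpha$, so (3.3) fails. Thus either $\alpha\in Z$, or $\psi$ is strictly decreasing on the component containing $\alpha$. In the second case, $\psi(\alpha_-)<\psi(\alpha)<\psi(\alpha_+)$ forces $Z$ to meet both open halves.

In both cases, the number of points of $Z$ in the interior of the current interval decreases. Hence $I\ge2^{-|Z|}\tau$ throughout, and $t\ge2^{-|Z|}/(16HT)$. $\square$

**Lemma 4.3.** *Let $\bar T\ge1$ be the least power of two such that*
$$\bar T\ge(4L\ell^{1+\nu}/\sigma)^p,\qquad \bar T^2\ge2\mu\ell^2/\sigma.\tag{4.4}$$

*(1) The epoch succeeds or stalls with some $T\le\bar T$.*

*(2) If it stalls, then $y_0=x$, $\|u_0\|\le3\sigma\bar T/\ell$, and $\big\|\frac1T\sum_{k<T}u_k\big\|\le4\sigma/\ell$.*

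*(3) Suppose that $B(x,9\ell)\subset B(a,R)\subset U$ and $\delta>(48+4R/\ell)\sigma$. If the epoch stalls, then $\Psi(x)$ is a non-regular level for $\bar\rho=\ell/\bar T$.*

*Proof.* (1) We show that no restart occurs for $T=\bar T$. For a vector $e$, put $t=\|e\|/\rho$. By (4.4),
$$L\|e\|^{1+\nu}\le\frac\sigma4\,t^{1+\nu}T^{-(1-\nu)/2}\le\frac\sigma4\Big(t^2+\frac1T\Big),\qquad \frac\mu2\|e\|^2\le\frac\sigma4t^2.$$
The sum of the two left sides is at most $\|e\|^2/(2\lambda)+\tau$. Taking $e=v_{k+1}-y_k$ and using (2.2) and (3.2), we obtain
$$\Psi(v_{k+1})\le\Psi(x_k)+2\tau+\frac{\|e+\lambda u_k\|^2-\lambda^2\|u_k\|^2}{2\lambda}.\tag{4.5}$$

If $\lambda\|u_k\|>3\rho$, then $\|e+\lambda u_k\|\le\lambda\|u_k\|-3\rho+\eta$. The last term of (4.5) is at most $-(9\rho^2-\eta^2)/(2\lambda)\le-4\sigma$, and the epoch succeeds.

Otherwise, $\|e+\lambda u_k\|\le\eta$. Put $d_k^*=\Psi(x_k)-\Psi(x_{k+1})\ge d_k$. Since $\eta^2/\lambda\le\tau$, (4.5) and (3.3) give
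$$\lambda\|u_k\|^2\le2d_k^*+5\tau,\qquad -\langle u_k,m_k\rangle\le d_k^*+\tau.$$
Therefore
$$\|m_{k+1}\|^2\le\|m_k\|^2+\lambda(4d_k^*+7\tau).$$
As long as the epoch has not succeeded, $\sum_{i\le k}d_i^*<\sigma$. Hence $\|m_{k+1}\|^2\le11\lambda\sigma=11\rho^2$, and there is no restart.

(2) Since $m_0=0$, the search accepts $\alpha=0$ in the first step. The two bounds follow from $\lambda\|u_0\|\le3\rho$ and $\|\lambda\sum_{k<T}u_k\|=\|m_T\|\le4\rho$.

(3) Let $c=\Psi(x)$. In a stalled run,
$$c-\sigma<\Psi(x_{k+1})\le\Psi(y_k)\le c+\tau,$$
so $(y_k,u_k)\in S_c$. Moreover, $\|y_k-x_k\|\le5\rho$ and $\|x_k-y_{k-1}\|\le6\rho$.

Suppose that $c$ is regular, and let $X_k=X(y_k,u_k)$. Since $\bar\rho\le\rho$, we have $\|X_k-X_{k-1}\|\le12\rho$. Summation by parts gives
$$\lambda T\delta\le\sum_{k=0}^{T-1}\langle m_k-m_{k+1},X_k\rangle=\sum_{k=1}^{T-1}\langle m_k,X_k-X_{k-1}\rangle-\langle m_T,X_{T-1}\rangle\le48T\rho^2+4\rho R.$$
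Dividing by $\lambda T=\rho\ell/\sigma$ yields $\delta\le(48+4R/\ell)\sigma$, a contradiction. $\square$

**4.3. Complexity of approximate stationarity.**

**Proposition 4.4.** *Let $B(x,2R)\subset U$ and $Q=16+R/r+LR^\nu/\epsilon$. Then Descend$(x,R,r,\epsilon)$ uses at most*
$$\omega(Q)\,(1+LR^\nu/\epsilon)^p$$
*evaluations, all in $B(x,2R)$. Its output $x^+$ satisfies $f(x^+)\le f(x)$, and one of the following holds.*

*(1) The point is not certified, and $f(x^+)\le f(x)-\epsilon R/(4n+5)$.*

*(2) The point is certified and $(r,\epsilon)$-stationary. If also $Lr^\nu\le\epsilon$, its stored vector $u\in D(x^+)$ satisfies $\|u\|\le\omega(Q)\epsilon$.*

*Proof.* Consider a call Level$(j,\Phi,a)$, and write $\sigma=\Delta_{j+1}/128$ and $\ell=R_j/9$.

*Localization.* At the starting point $x$ of each of its epochs, $\Psi(x)\le\Phi(a)$ and $\Phi(x)>\Phi(a)-\Delta_j$. Hence $\|x-a\|<R_j$, and the epoch stays in $B(a,2R_j)$. Since $2R_{j+1}\le R_j$, the corresponding balls of deeper calls are contained in this ball.

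*Number and cost of epochs.* Each completed pass of the loop lowers $\Psi$ by at least $\sigma$. Before each pass, $\Psi(x)>\Psi(a)-\Delta_j$. The call therefore runs at most $128M$ epochs.

The total curvature of the proximal terms is $\mu=\sum_{i\le j}2\hat\epsilon/R_i\le4\hat\epsilon/R_j$. Thus
$$4L\ell^{1+\nu}/\sigma\le57MLR_j^\nu/\hat\epsilon,\qquad 2\mu\ell^2/\sigma\le13M.$$
Since $p\le2$, it follows that
$$\bar T\le C(nM)^2(1+LR_j^\nu/\epsilon)^p.\tag{4.6}$$
In particular, $\log(HT)\le C\log Q$. By Lemmas 4.2 and 4.3, an epoch costs at most $C\bar T\log Q$ evaluations.

*Number of calls.* Apply Lemma 4.3(3) to $B(a,2R_j)$ with $\delta=\Delta_{j+1}$. This is allowed because
$$(48+8R_j/\ell)\sigma=120\sigma<128\sigma=\delta.$$
Every stall thus occurs at a non-regular level. A deeper call that returns lowers $\Psi$ by at least $\delta$, so these levels are $\delta$-separated.

By Lemma 4.1, each call makes at most $C\log(2+18\bar T)\le C\log Q$ calls of the next level. Since $n\le1+\sqrt{\log_2Q}$, the total number of calls is at most $(n+1)(C\log Q)^n\le\omega(Q)$. Also $nM\le\omega(Q)$. The evaluation bound now follows from (4.6).

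*The output.* Statement (1) is the exit condition of level $0$. Suppose that $x^+$ is certified, and let $a_j,\Psi_j$ be the active centers and working functions. Then
$$f(x^+)\le\Psi_n(x^+)\le\Psi_n(a_n)=\Psi_{n-1}(a_n)\le\dots\le\Psi_0(a_0)=f(a_0).$$

The points $y_k$ of the last epoch lie within $R_n\le r$ of $x^+$, and in every ball $B(a_j,2R_j)$. Each of the $n+1$ proximal terms has gradient of norm at most $4\hat\epsilon$ there. By Lemma 4.3(2), the average of the $u_k$ has norm at most $\hat\epsilon$. Removing the proximal gradients leaves an average of vectors of $D(y_k)$ with norm at most $(4n+5)\hat\epsilon=\epsilon$.

Finally, $\|u_0\|\le\bar T\hat\epsilon$. If $Lr^\nu\le\epsilon$, then (4.6) with $j=n$ gives $\bar T\le\omega(Q)$. Removing the proximal gradients again proves the last assertion. $\square$

**Theorem 4.5.** *Let Assumption 2.1 hold with $U=\mathbb R^N$. Let $\Delta\ge\max\{f(x)-\inf f,\ \epsilon r\}$ be finite, and put*
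$$Q=16+\frac{\Delta}{\epsilon r}+\frac{L\Delta^\nu}{\epsilon^{1+\nu}}.$$
*Then Stage$(x,r,\epsilon,\infty)$ returns an $(r,\epsilon)$-stationary point after at most*
$$\omega(Q)\left(1+\frac{L\Delta^\nu}{\epsilon^{1+\nu}}\right)^{2/(1+3\nu)}$$
*evaluations. If $Lr^\nu\le\epsilon$, the stored vector at this point has norm at most $\omega(Q)\epsilon$. The constant in $\omega$ depends only on the definable family.*

*Proof.* The stage ends by Proposition 4.4(1). Let $tr$ be its last radius and put $A=\Delta/(\epsilon r)\ge1$. If $t>1$, the preceding call was not certified, so
$$t\le A\big(18+8\sqrt{\log_2t}\big)\le26A\sqrt t.$$
Thus $t\le676A^2$, and the first inequality gives $t\le CA\log Q$. There are at most $C\log Q$ calls of Descend, each with radius at most $C(\Delta/\epsilon)\log Q$. Apply Proposition 4.4 to each of them. $\square$

**Remark 4.6.** For convex $f$ and $D=\partial f$, Theorem 4.5 holds with an absolute constant and without definability.

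Indeed, let $\bar x$ minimize $\Psi$ on $B(a,R)$. The field $X=(x-\bar x)/2$ satisfies (4.1) for $c\ge\Psi(\bar x)+3\delta$, and $S_c$ is empty for $c<\Psi(\bar x)-\delta$. This replaces Lemma 4.1. In the exact mode of Lemma 4.2, convexity makes every midpoint with $\chi(\alpha_-)<\chi(\alpha)<\chi(\alpha_+)$ admissible. Definability was used nowhere else.

For $\nu=1$, the resulting bound matches the convex lower bound of [5] up to the subpolynomial factor.

**4.4. Full-sequence convergence under the KL property.** The pair $(f,D)$ has *KL exponent* $\theta\in(0,1)$ at $x^*$ if, for some constant $C$,
$$(f(x)-f(x^*))_+^\theta\le C\|u\|\quad\text{for all }x\text{ near }x^*\text{ and all }u\in D(x).\tag{4.7}$$
In this subsection, constants may depend on the problem.

**Theorem 4.7.** *Let $f:\mathbb R^N\to\mathbb R$ and $D$ satisfy the following conditions.*

*(1) Assumption 2.1 holds on every open ball, with a fixed $\nu$ and in a polynomially bounded structure.*

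*(2) The map $D$ is locally bounded and has a closed graph. If $\nu=0$, it has convex values.*

*(3) The level set $K=\{f\le f(x^0)\}$ is bounded.*

*Then $\sum_j\|x^{j+1}-x^j\|<\infty$, and all points evaluated by UMM converge to one point $x^*$ with $0\in D(x^*)$.*

*The pair $(f,D)$ has a KL exponent at $x^*$. For every such exponent $\theta$, UMM reaches $f(x^j)-f(x^*)\le s$ after at most*
$$s^{-\beta-o(1)}\quad(s\downarrow0),\qquad \beta=\frac{2\big((1+\nu)\theta-\nu\big)_+}{1+3\nu},$$
*evaluations.*

*Proof.* Every evaluation takes place within distance $2$ of $K$. One ball and one constant $L$ therefore serve for the whole run. Each stage ends because $f$ is bounded below. Let $f_*=\lim f(x^j)$ and $s_j=f(x^j)-f_*$.

In stage $j$ we have $Q\le C2^{j^{3/2}}$, and hence
$$\omega(Q)\le\exp\big(Cj^{3/4}\log(j+1)\big)=\epsilon_j^{-o(1)}.\tag{4.8}$$

*Step 1: small vectors near the iterates.* We claim that, for every integer $i\ge2$ and all large $j$, there are $\tilde x^j$ and $\tilde u^j\in D(\tilde x^j)$ with
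$$\|\tilde x^j-x^j\|\le\epsilon_j^{\,i},\qquad \|\tilde u^j\|\le\epsilon_j^{1-1/i}.\tag{4.9}$$
If $\nu>0$, then eventually $Lr_j^\nu\le\epsilon_j$. Proposition 4.4(2) and (4.8) give the claim with $\tilde x^j=x^j$.

Let $\nu=0$ and fix $\epsilon\in(0,1)$. By condition (2), any limit of $(r,\epsilon)$-stationary points with $r\downarrow0$ belongs to $\Sigma_\epsilon=\{x:\operatorname{dist}(0,D(x))\le\epsilon\}$. By compactness, there is $r\in(0,1]$ such that every $(r,\epsilon)$-stationary point of $K$ lies within $\epsilon^i$ of $\Sigma_\epsilon$.

The supremum of these radii is a positive definable function of $\epsilon$. By (F3), it is at least a fixed power of $\epsilon$ for small $\epsilon$. Since $r_j=\epsilon_j^{\sqrt j}$, the claim follows.

*Step 2: a uniform exponent.* This is Kurdyka's argument [23]. Let $K'$ be a closed ball containing $K$ in its interior, and put
$$\kappa(s)=\inf\{\|u\|:x\in K',\ f(x)=f_*+s,\ u\in D(x)\}.$$
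Either $\kappa(s)=\infty$ for all small $s>0$, or we can choose $(x(s),u(s))$ definably with $\|u(s)\|\le\kappa(s)+s$. In the latter case, (2.1), (F2), and (F3) give, for small $s$,
$$1=\langle u(s),x'(s)\rangle\le C(\kappa(s)+s)s^{-\theta_0}.$$
In both cases, $\kappa(s)\ge s^{\theta_0}/C$ for small $s$ and some $\theta_0\in(0,1)$.

*Step 3: convergence.* Applying Step 2 at $\tilde x^j$, and using (4.9) and the Lipschitz continuity of $f$ on $K'$, we obtain
$$s_j\le C\epsilon_j^{(1-1/i)/\theta}+C\epsilon_j^{\,i}$$
with $\theta=\theta_0$. Since $i$ is arbitrary,
$$s_j\le\epsilon_j^{1/\theta-o(1)}.\tag{4.10}$$

Stage $j+1$ lowers $f$ by at most $s_j$. Its last radius is either $r_{j+1}$ or at most twice the preceding radius. By Proposition 4.4(1), the sum of its radii is therefore at most
$$r_{j+1}+C(j+1)^{3/4}s_j/\epsilon_{j+1}\le\epsilon_j^{1/\theta-1-o(1)}.\tag{4.11}$$

Every point evaluated in that stage lies within twice this sum of $x^j$. The bound is summable because $\theta<1$. This proves finite length and convergence to a point $x^*$. Closedness of the graph and (4.9) give $0\in D(x^*)$, and Step 2 gives (4.7) with exponent $\theta_0$.

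*Step 4: the rate.* Let $\theta$ be any KL exponent at $x^*$. Since $\tilde x^j\to x^*$, the estimates (4.10) and (4.11) hold with this $\theta$.

For large $j$, the cap $R_{\max}=1$ is inactive, so stage $j+1$ calls Descend at most $1+(j+1)^{3/2}$ times. By Proposition 4.4, (4.8), and (4.11), it costs at most
$$\epsilon_j^{-o(1)}\Big(1+L\epsilon_j^{\nu(1/\theta-1)-1}\Big)^p=\epsilon_j^{-\beta/\theta-o(1)}$$
evaluations. The same bound holds for the total cost of the first $j$ stages. Combining it with (4.10) completes the proof. $\square$

For a convex function, KL exponent $\theta$ corresponds to growth of order $1/(1-\theta)$, and $\beta$ is the optimal dimension-free exponent for that class [27, 29]. Since $\theta<1$, we always have $\beta<2/(1+3\nu)$. Every problem in Theorem 4.7 therefore has gap
$$o\big(k^{-(1+3\nu)/2}\big)$$
after $k$ evaluations. The exponent $(1+3\nu)/2$ is that of Nesterov's universal method for convex problems [28].

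## 5. APPLICATIONS

**5.1. Composite problems.** Let $\nabla g$ be $L_g$-Lipschitz, let $h$ be proper and lower semicontinuous, and let $\inf F>-\infty$. Convexity of $h$ is not assumed, and $\partial F$ denotes the limiting subdifferential.

Put $\gamma=1/(2L_g)$. The map $y\mapsto y-\gamma\nabla g(y)$ has a $2$-Lipschitz inverse $Y$ on $\mathbb R^N$. Define
$$f(w)=\max_y\Big\{g(y)-\frac{\|y-w\|^2}{2\gamma}\Big\}+\min_z\Big\{h(z)+\frac{\|z-w\|^2}{2\gamma}\Big\},\tag{5.1}$$
$$D(w)=\big\{(Y(w)-z)/\gamma:\ z\in\operatorname{prox}_{\gamma h}(w)\big\}.$$
This is the forward–backward envelope [31] after a change of variables, written as a difference of Moreau envelopes as in [30].

**Lemma 5.1.** *The function $f$ is locally Lipschitz and satisfies (2.2) with $\nu=1$ and $L=2L_g$. The map $D$ has nonempty values and a closed graph, and is locally bounded. If $y=Y(w)$, $z\in\operatorname{prox}_{\gamma h}(w)$, and $u=(y-z)/\gamma$, then*
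$$f(w)\le F(y),\qquad \frac{\|u\|^2}{8L_g}\le f(w)-F(z)\le\frac{3\|u\|^2}{8L_g},\qquad \operatorname{dist}(0,\partial F(z))\le\tfrac32\|u\|.\tag{5.2}$$
*An evaluation in the perturbed mode requires $O(1+\log(HT))$ gradients, one proximal mapping, and one value of each of $g$ and $h$.*

*Proof.* The maximum in (5.1) is attained only at $y=Y(w)$. Expanding the square gives
$$f(w)=\min_z\big\{g(y)+\langle\nabla g(y),z-y\rangle+L_g\|z-y\|^2+h(z)\big\}.$$
The expression in braces lies between $F(z)+\frac{L_g}2\|z-y\|^2$ and $F(z)+\frac{3L_g}2\|z-y\|^2$. Hence the minimum is attained, and the first two statements of (5.2) hold. The third follows from $u+\nabla g(z)-\nabla g(y)\in\partial F(z)$.

The first term of (5.1) has gradient $(y-w)/\gamma=\nabla g(Y(w))$, which is $2L_g$-Lipschitz. At another point $w'$, bound the second term from above by using the same $z$. Adding the two estimates gives
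$$f(w')\le f(w)+\langle u,w'-w\rangle+2L_g\|w'-w\|^2.$$
Thus $f-2L_g\|\cdot\|^2$ is finite and concave, and $f$ is locally Lipschitz. Local boundedness of $D$ follows from (5.2). Its graph is closed because $f$ is continuous and $h$ is lower semicontinuous.

To evaluate near $w$, start from the stored point $Y(x_k)$ and iterate $y\leftarrow w+\gamma\nabla g(y)$. The residual $\|y-\gamma\nabla g(y)-w\|$ is initially at most $9\rho$ and is at least halved by each iteration. Once it is at most $\eta$, set $[w]=y-\gamma\nabla g(y)$. One proximal step then gives the exact data at $[w]$. $\square$

**Corollary 5.2.** *Let $(g,h)$ belong to a definable family. Start from $x^0=y^0-\gamma\nabla g(y^0)$, where $y^0\in\operatorname{dom}h$.*

*(1) Let $\Delta\ge F(y^0)-\inf F$, $\epsilon^2\le L_g\Delta$, and $Q=16+L_g\Delta/\epsilon^2$. Then Stage$(x^0,\epsilon/(2L_g),\epsilon,\infty)$ produces a proximal point $z$ with $\operatorname{dist}(0,\partial F(z))\le\omega(Q)\epsilon$, using at most $\omega(Q)\sqrt{L_g\Delta}/\epsilon$ gradient, objective, and proximal evaluations.*

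*(2) Suppose that the structure is polynomially bounded and that $\{F\le F(y^0)\}$ is bounded. Then the proximal points $z^j$ stored with the UMM sequence have finite length and converge to a point $z^*$ with $0\in\partial F(z^*)$. If $F$ has KL exponent $\theta\in(1/2,1)$ at $z^*$, the point $z^j$ available after $k$ evaluations satisfies*
$$F(z^j)-F(z^*)\le k^{-2/(2\theta-1)+o(1)}.$$

*Proof.* The pairs $(f,D)$ form a definable family, and $f(x^0)-\inf f\le\Delta$ by (5.2). Statement (1) follows from Theorem 4.5 and Lemma 5.1.

For (2), the level set of $f$ is bounded by (5.2), so Theorem 4.7 applies. Put $z^*=Y(x^*)$. Since $0\in D(x^*)$, (5.2) gives $0\in\partial F(z^*)$ and $F(z^*)=f(x^*)$. Step 1 of the proof of Theorem 4.7 shows that $\|z^j-Y(x^j)\|$ is summable. This gives finite length and convergence.

If $w$ is near $x^*$ and $u\in D(w)$ is small, the associated point $z$ is near $z^*$ and $F(z)\le f(w)$. The KL inequality for $F$ and (5.2) yield
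$$f(w)-f(x^*)\le C\|u\|^{1/\theta}+C\|u\|^2\le C'\|u\|^{1/\theta}.$$
For $u$ bounded away from zero, (4.7) is immediate. Thus $(f,D)$ has exponent $\theta$, and $\beta=(2\theta-1)/2$. The rate follows from $F(z^j)\le f(x^j)$. $\square$

Since $\omega(Q)=Q^{o(1)}$, statement (1) shows that a residual $\epsilon$ costs $(\sqrt{L_g\Delta}/\epsilon)^{1+o(1)}$ evaluations. Statement (2) doubles the exponent in (1.3). Both apply to the $\ell_1$ and $\ell_0$ penalties and to sparsity and rank constraints.

**5.2. Non-smooth neural networks.** Consider a finite network built from affine maps, ReLU, max-pooling, sigmoid, and softmax units. Let $f$ be its squared or cross-entropy training loss plus a positive $\ell_1$ or weight-decay penalty.

Then $f$ is locally Lipschitz and coercive, and its restriction to every ball is globally subanalytic. The outputs of backpropagation belong to a locally bounded, convex-valued conservative field $D$ with closed graph, definable on balls in the same structure [4]. Hence Theorem 4.7 applies with $\nu=0$ in the exact mode.

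UMM therefore needs only loss values and backpropagation, with no step size to choose. It converges to a point with $0\in D(x^*)$, and after $k$ evaluations its gap is at most
$$k^{-1/(2\theta)+o(1)}=o(k^{-1/2}).$$
The field $D$ may be larger than the Clarke subdifferential. If Clarke subgradients are supplied instead, the limit is Clarke stationary.

## 6. CONCLUSION

On tame problems, monitored momentum attains the complexity exponents of convex optimization, from Lipschitz objectives to smooth objectives with a non-convex regularizer. It doubles the KL rate exponent of monitored proximal-gradient methods when $\theta>1/2$. For non-smooth objectives, it makes the dependence on the Goldstein radius subpolynomial and gives full-sequence convergence with an explicit exponent.

The results have several limits. They assume exact function values and proximal mappings. The constants depend on the dimension, and we do not claim that the exponents are optimal among all algorithms in a fixed dimension. For $\theta\le\nu/(1+\nu)$, we prove only the cost $s^{-o(1)}$, whereas PG converges linearly in the smooth case. No numerical experiments were performed. Estimating the number of non-regular levels for concrete models would show when the asymptotic gain is visible in practice.
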